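# Equilibria between Belief and Grounded Argumentation: Existence, Convergence and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent prefers arguments whose premisses she believes, and she believes the conclusions of the arguments that prevail. Burrieza and Yuste-Ginel observed that these two principles generate a regress, and stopped it by letting only basic beliefs affect the evaluation of arguments. We determine when this restriction can be lifted. We work in their models, with awareness closed under subarguments, unrestricted rebuttal, grounded semantics, and arguments compared by their weakest premisses. First, every finite agent can satisfy both principles if and only if the scale of degrees of belief is infinite. A countable scale serves all agents if and only if it contains a copy of the rationals. Second, if uncertain conclusions are believed to a fixed fraction $\lambda<1$ of the margin by which they prevail, then the regress has exactly one solution, and repeated revision converges to it from every starting point. This solution satisfies both principles when the agent has finitely many premisses, and yields a necessity measure when she is deductively saturated. Third, for finite agents with explicitly given conflicts and $\lambda$ written in binary, deciding what is believed in this solution is polynomial-time equivalent to the value problem for simple stochastic games.

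## 1 Introduction

Epistemic logic describes what an agent believes, while formal argumentation describes which of her reasons survive criticism. Each usually takes for granted something that the other is meant to explain. Plausibility models [1] and ranking functions [19] start from given degrees of belief. Structured argumentation, as in ASPIC$^+$ [12], starts from given preferences between premisses. Yet it is natural to think that the preferences come from the degrees of belief, and the degrees of belief from the arguments.

Burrieza and Yuste-Ginel [3, 4] made this circle the starting point of their awareness logic. They identified two principles, which we restate as follows.

- **P1.** An argument is stronger when its premisses are better believed. In particular, believed premisses outrank contingent ones, and contingent premisses outrank rejected ones.
- **P2.** The agent believes the conclusions of her good arguments.

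To apply P2 one must first apply P1, and conversely. Their response is foundationalist: P1 is confined to *basic*, non-inferred beliefs. This has a cost. Once the agent has been convinced of $\varphi$ by a defeasible argument, $\varphi$ still counts for no more as a premiss than an open conjecture does.

We ask whether the restriction is needed. Call a belief state an *equilibrium* if the believed sentences are exactly the conclusions of the grounded extension, computed with the preferences induced by that same state. Whether equilibria always exist turns out to depend on the order type of the scale of belief. All-or-nothing belief fails, as do all finite scales and, for infinite awareness sets, all well-ordered ones. The rationals always suffice. Moreover, on a real scale the regress can itself determine the beliefs.

The paper is organised as follows. We first recall the models and define equilibria (Section 2). We then characterise the scales on which equilibria always exist (Section 3). Next, we introduce a revision process that converges from any initial state to a single limit, which is an equilibrium when there are finitely many premisses (Section 4). Finally, we study the rationality of equilibria and the complexity of this limit (Section 5).

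## 2 Agents, preferences and equilibria

We recall what we need from [4]. The set $\mathsf F$ of **formulas** is countable, contains infinitely many atoms, and is closed under the Boolean connectives and the basic belief operator $\square$. We write $\vdash_0$ and $\equiv$ for classical propositional consequence and equivalence. **Arguments** are given by
$$\alpha::=\langle\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_n\twoheadrightarrow\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_n\Rightarrow\varphi\rangle\qquad(n\ge1),$$
where $\twoheadrightarrow$ marks a deductive step and $\Rightarrow$ a defeasible one. In each case $\mathsf{Conc}(\alpha)=\varphi$. The set $\mathsf{sub}(\alpha)$ of subarguments consists of $\alpha$ and the subarguments of the $\alpha_i$. The premisses of $\alpha$ are $\mathsf{Prem}(\alpha)=\{\psi:\langle\psi\rangle\in\mathsf{sub}(\alpha)\}$. The rule of the last step is $((\mathsf{Conc}(\alpha_1),\dots,\mathsf{Conc}(\alpha_n)),\varphi)$.

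A **model** is a tuple $(W,\mathcal B,\mathcal O,\mathcal D,\mathfrak n,\|\cdot\|)$, where:

- $W$ is a set of worlds and $\|\cdot\|$ is a valuation;
- $\emptyset\ne\mathcal B\subseteq W$, and $\square\varphi$ holds iff $\varphi$ is true throughout $\mathcal B$;
- $\mathcal O$ is the set of arguments of which the agent is aware;
- $\mathcal D$ is a set of accepted defeasible rules, each consistent and not classically valid;
- $\mathfrak n$ is a partial function that names rules by atoms.

An argument is well-shaped if its deductive steps are classically valid and its defeasible steps use rules in $\mathcal D$. Let $A$ be the set of well-shaped members of $\mathcal O$.

By an **agent** we mean a model in which $A$ is closed under subarguments, a condition suggested in [4]. The agent is **finite** if $A$ is finite, and **finitely based** if only finitely many formulas occur as premisses in $A$. From now on, arguments range over $A$.

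An argument is **certain** if it has no defeasible step and $\square\psi$ holds for each of its premisses $\psi$. These arguments support the deductive-explicit beliefs of [4]. Let $K$ be the set of formulas equivalent to the conclusion of a certain argument. All members of $K$ are true throughout $\mathcal B$, so $K$ is consistent.

Let us turn to conflicts.

- $\alpha$ **rebuts** $\beta$ if $\mathsf{Conc}(\alpha)\equiv\neg\mathsf{Conc}(\beta)$. This relation is symmetric. (It is the reading of $\sim$ used in the proof of [4, Proposition 1].)
- $\alpha$ **undercuts** $\beta$ if the last step of $\beta$ is defeasible, with rule $R$, and $\mathsf{Conc}(\alpha)=\neg\mathfrak n(R)$.
- $\alpha$ **attacks** $\beta$ if it rebuts or undercuts a subargument of $\beta$.

A **preference** is an asymmetric relation $\succ$ on $A$. Given $\succ$, an argument $\alpha$ **defeats** $\beta$ on $\beta'\in\mathsf{sub}(\beta)$ if $\alpha$ undercuts $\beta'$, or if $\alpha$ rebuts $\beta'$ and $\beta'\not\succ\alpha$. We write $AF(\succ)$ for the resulting argumentation framework.

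A set $X$ defends $\alpha$ if every defeater of $\alpha$ is defeated by a member of $X$. Let $\Gamma(X)$ be the set of arguments defended by $X$. A **complete extension** is a fixed point of $\Gamma$ in which no member defeats a member. The **grounded extension** $G(\succ)$ is the least fixed point of $\Gamma$, and it is the least complete extension [9]. We put
$$\mathsf{Bel}(\succ)=\{\varphi:\varphi\equiv\mathsf{Conc}(\alpha)\text{ for some }\alpha\in G(\succ)\}.$$

The grounded extension is the union of the stages $G^\xi=\Gamma(\bigcup_{\eta<\xi}G^\eta)$. The **rank** of a member is the first stage containing it. Thus every defeater of a member is defeated by a member of smaller rank.

**Lemma 1.** *Let $\succ$ be a preference and $G=G(\succ)$.*

1. *$G$ is closed under subarguments.*
2. *If a member of $G$ attacks $\beta$, then a member of $G$ defeats $\beta$.*
3. *No member of $G$ attacks a member of $G$. Hence $\mathsf{Bel}(\succ)$ contains no pair $\varphi,\neg\varphi$.*
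4. *If $\succ'$ is a preference containing $\succ$, then $G(\succ')$ is a complete extension of $AF(\succ)$. Hence $G(\succ)\subseteq G(\succ')$.*

*Proof.* For item 1, every defeater of a subargument of $\alpha$ defeats $\alpha$.

For item 2, let $\gamma\in G$ rebut or undercut $\beta'\in\mathsf{sub}(\beta)$. If this is not a defeat, then $\gamma$ rebuts $\beta'$ and $\beta'\succ\gamma$. By asymmetry, $\beta'$ defeats $\gamma$. So a member of $G$ defeats $\beta'$, and therefore $\beta$. Item 3 follows, because no member of $G$ defeats a member of $G$.

For item 4, put $G'=G(\succ')$ and note that every $\succ'$-defeat is a $\succ$-defeat. By item 3, there are no $\succ$-defeats within $G'$. Suppose that $\beta$ $\succ$-defeats $\alpha\in G'$ on $\alpha'$. If $\beta$ undercuts $\alpha'$, then it also $\succ'$-defeats $\alpha$, so $G'$ $\succ'$-defeats $\beta$. Otherwise $\alpha'\in G'$ rebuts $\beta$, and item 2 gives the same conclusion. So $G'$ defends its members in $AF(\succ)$.

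Conversely, let $G'$ defend $\alpha$ in $AF(\succ)$. Every $\succ'$-defeater of $\alpha$ is then attacked by $G'$, and so is $\succ'$-defeated by $G'$, by item 2. Hence $\alpha\in G'$. ∎

The inclusion in item 4 is a version of the known behaviour of grounded semantics when mutual attacks are resolved [2, 11].

We can now formalise the two principles. A **scale** is a linear order $L$ with a greatest element $1$. Its elements are the positive degrees of belief. We extend it to $L^\pm=-L\cup\{0\}\cup L$, where $-L$ is a reversed copy of $L$ lying below $0$. An **$L$-state** is a function $c:\mathsf F\to L^\pm$ that gives equivalent formulas the same value, satisfies $c(\neg\varphi)=-c(\varphi)$, and has value $1$ on $K$. A formula is believed, contingent or rejected according as its value is positive, zero or negative. The **basic state** $c_0$ has value $1$ on $K$, value $-1$ on formulas whose negations are in $K$, and value $0$ elsewhere.

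The **strength** of $\alpha$ in $c$ is $s_c(\alpha)=\min\{c(\psi):\psi\in\mathsf{Prem}(\alpha)\}$. Principle P1 is expressed by
$$\alpha\succ_c\beta\quad\text{iff}\quad s_c(\alpha)>s_c(\beta),\ \text{ or $\alpha$ is certain and $\beta$ is not.}$$
Certain arguments have strength $1$, so $\succ_c$ is asymmetric. They also have no defeaters, so $K\subseteq\mathsf{Bel}(\succ_c)$. The state $c$ is an **equilibrium** if it also satisfies P2, that is, if
$$\{\varphi:c(\varphi)>0\}=\mathsf{Bel}(\succ_c).$$

Non-decreasing maps commute with finite minima. Consequently, for states $c,c'$ on any scales,
$$\text{if } c'=h\circ c\text{ with $h$ non-decreasing, then }{\succ_{c'}}\subseteq{\succ_c}.\tag{1}$$

**Interpretation.** The foundationalist procedure corresponds to computing $\mathsf{Bel}(\succ_{c_0})$ and stopping. If every premiss in $A$ is a basic belief, then all arguments have strength $1$, and a rebuttal succeeds exactly when its target contains a defeasible step. In that case $AF(\succ_c)$ is the framework of [4] for every $c$, so every equilibrium gives the argument-based beliefs defined there, up to equivalence.

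As in [3], we also admit arguments with other premisses, since P1 would otherwise have nothing to compare. An unchallenged atomic argument $\langle\varphi\rangle$ then acts as a presumption. An agent who regards $\varphi$ as open can entertain $\langle\neg\varphi\rangle$ too. Equilibria need not be unique: if these are her only two arguments and neither is certain, then any degree for $\varphi$ sustains itself.

## 3 Scales of belief

Our first result says exactly when P1 and P2 can always be satisfied together.

**Theorem 1.** *Let $L$ be a scale.*

1. *Every finite agent has an $L$-equilibrium iff $L$ is infinite.*
2. *Every agent has an $L$-equilibrium iff $L$ contains strictly decreasing sequences of every countable ordinal length.*
3. *If $L$ is countable, then every agent has an $L$-equilibrium iff $L$ has a subset order-isomorphic to $\mathbb Q$.*

*Proof.* **Sufficiency in items 1 and 2.** We add beliefs in layers, placing each new layer below the earlier ones. Use an auxiliary scale $\{d_\eta:\eta<\omega_1\}$, where $d_0=1$ and $d_\eta>d_\zeta$ iff $\eta<\zeta$.

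We construct an increasing sequence of sets $K_\xi$, each closed under $\equiv$ and containing no pair $\varphi,\neg\varphi$. Put $K_0=K$, and take unions at limit ordinals. Given $(K_\eta)_{\eta\le\xi}$, define the state
$$c_\xi(\varphi)=\begin{cases}d_\eta&\text{if $\eta\le\xi$ is least with }\varphi\in K_\eta,\\-d_\eta&\text{if $\eta\le\xi$ is least with }\neg\varphi\in K_\eta,\\0&\text{if }\varphi,\neg\varphi\notin K_\xi,\end{cases}$$
and put $K_{\xi+1}=\mathsf{Bel}(\succ_{c_\xi})$. This set contains no contradictory pair, by Lemma 1(3).

We check that $K_\xi\subseteq K_{\xi+1}$. For $\eta<\xi$, the state $c_\eta$ is obtained from $c_\xi$ by sending $\pm d_\zeta$ to $0$ for every $\zeta>\eta$. This map is non-decreasing, so (1) and Lemma 1(4) give $K_{\eta+1}\subseteq K_{\xi+1}$. Also $K_0\subseteq K_{\xi+1}$. The inclusion follows, since $K_\xi=K_0\cup\bigcup_{\eta<\xi}K_{\eta+1}$.

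As $\mathsf F$ is countable, there is a least $\theta<\omega_1$ with $K_\theta=K_{\theta+1}$. Then $c_\theta$ is an equilibrium, which we call the **layered equilibrium**. If $A$ is finite, then so is $\theta$, because each proper increase adds the conclusion of some argument. Finally, suppose that $L$ has a strictly decreasing sequence of length $\theta+1$. We may take its first term to be $1$. Substituting its terms for the $d_\eta$, $\eta\le\theta$, gives an $L$-equilibrium.

**Necessity in items 1 and 2.** For each countable ordinal $\kappa\ge1$ we construct an agent $M_\kappa$, finite when $\kappa$ is finite, whose equilibria all use a strictly decreasing $\kappa$-sequence of positive degrees.

Take distinct atoms $p_\xi$ for $\xi<\kappa$, and $e_{\eta\xi},r_{\eta\xi}$ for $\eta<\xi<\kappa$. The worlds are all valuations, and $\mathcal B$ consists of those making every $e_{\eta\xi}$ true. The agent is aware of all $\langle p_\xi\rangle$ and $\langle e_{\eta\xi}\rangle$, and of
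$$\beta_{\eta\xi}=\langle\langle e_{\eta\xi}\rangle\Rightarrow\neg p_\xi\rangle,\qquad\gamma_{\eta\xi}=\langle\langle p_\eta\rangle\Rightarrow\neg r_{\eta\xi}\rangle,\qquad\delta_{\eta\xi}=\langle\langle p_\xi\rangle\Rightarrow r_{\eta\xi}\rangle.$$
She accepts the rules of these arguments. The rule of $\beta_{\eta\xi}$ is named $r_{\eta\xi}$, and no other rule is named. The only rebuttals are between $\beta_{\eta\xi}$ and $\langle p_\xi\rangle$, and between $\gamma_{\eta\xi}$ and $\delta_{\eta\xi}$. The only undercuts are from $\gamma_{\eta\xi}$ to $\beta_{\eta\xi}$.

We first show that, for any preference with $\langle p_\xi\rangle\not\succ\beta_{\eta\xi}$,
$$\langle p_\xi\rangle\in G(\succ)\quad\text{implies}\quad\gamma_{\eta\xi}\succ\delta_{\eta\xi}.\tag{2}$$
Since $\beta_{\eta\xi}$ defeats $\langle p_\xi\rangle$, it is defeated by a grounded argument of smaller rank than $\langle p_\xi\rangle$. That argument can only be $\gamma_{\eta\xi}$. If $\gamma_{\eta\xi}\not\succ\delta_{\eta\xi}$, then $\delta_{\eta\xi}$ defeats $\gamma_{\eta\xi}$, so it is defeated by a grounded argument of smaller rank than $\gamma_{\eta\xi}$. That argument must be some $\beta_{\zeta\xi}$. But $\beta_{\zeta\xi}$ attacks $\langle p_\xi\rangle$, contrary to Lemma 1(3). This proves (2).

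Now let $c$ be an equilibrium of $M_\kappa$, and put $G=G(\succ_c)$. Then $c(p_\xi)>0$ iff $\langle p_\xi\rangle\in G$. Suppose that $\xi$ is least with $c(p_\xi)\le0$. For each $\eta<\xi$ we have $\gamma_{\eta\xi}\succ_c\delta_{\eta\xi}$, so every defeater of $\gamma_{\eta\xi}$ defeats $\langle p_\eta\rangle\in G$. Hence all the $\gamma_{\eta\xi}$ belong to $G$. They defend $\langle p_\xi\rangle$, which gives $c(p_\xi)>0$, a contradiction.

So every $p_\xi$ is believed. Since $\beta_{\eta\xi}$ has strength $1$ and $\langle p_\xi\rangle$ is not certain, (2) applies. It gives $c(p_\eta)>c(p_\xi)>0$ whenever $\eta<\xi<\kappa$, as required.

**Item 3.** Given item 2, this is a classical fact about linear orders, usually attributed to Kurepa. We include the argument. Every countable linear order embeds in $\mathbb Q$, which gives one direction.

For the other, call $X\subseteq L$ *long* if it has strictly decreasing sequences of every countable length. We claim that a long $X$ has a point $x$ such that the parts of $X$ above and below $x$ are both long. Otherwise, choose for each $x\in X$ a countable length $\kappa_x$ that is missing on one side of $x$. The ordinal $\kappa=\sup_x\kappa_x$ is countable, and the term in position $\kappa$ of a decreasing sequence of length $\kappa+1+\kappa$ gives a contradiction. Repeatedly splitting a long $L$ in this way produces a copy of the dyadic rationals in $(0,1)$, which are order-isomorphic to $\mathbb Q$. ∎

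Thus the tension noticed in [3, 4] is a real inconsistency on coarse scales. The agent $M_2$, who has six arguments, has no equilibrium with only the three attitudes of belief, contingency and rejection. The agent $M_\omega$ has none on any well-ordered scale, such as the ordinal ranks of [19].

All-or-nothing belief can be retained if P2 is weakened from grounded to complete extensions.

**Corollary 1.** *Every agent has a state $c$ with values in $\{-1,0,1\}$ whose beliefs are, up to equivalence, exactly the conclusions of some complete extension of $AF(\succ_c)$.*

*Proof.* Take the sign of the layered equilibrium, and apply (1) and Lemma 1(4). ∎

## 4 Dynamics of the regress

The layered equilibrium is built from a privileged starting point, and its degrees record only the order in which beliefs were obtained. We now let degrees measure how decisively a conclusion prevails. In this section $L=(0,1]$, so states take values in $[-1,1]$. Distances are measured in the supremum norm.

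A **comparison** is a function $\ell:A\times A\to[-1,1]$ with $\ell(\alpha,\beta)=-\ell(\beta,\alpha)$. It gives the advantage of one argument over another. Write $[\ell>t]$ for the relation $\{(\alpha,\beta):\ell(\alpha,\beta)>t\}$. For $t\in[0,1)$ this is a preference, and $t$ acts as a standard of proof (compare [10]): only advantages greater than $t$ settle a conflict. By Lemma 1(4), the set $\mathsf{Bel}_t(\ell)=\mathsf{Bel}([\ell>t])$ shrinks as $t$ grows.

Define the **margin** and the **signed margin** of $\varphi$ by
$$m_\ell(\varphi)=\sup\{t\in[0,1):\varphi\in\mathsf{Bel}_t(\ell)\},\qquad z_\ell(\varphi)=m_\ell(\varphi)-m_\ell(\neg\varphi),$$
where $\sup\emptyset=0$. If $\varphi\in\mathsf{Bel}_0(\ell)$, then $m_\ell(\neg\varphi)=0$ by Lemma 1(3). In particular, $m_\ell(\varphi)$ and $m_\ell(\neg\varphi)$ are never both positive, and for $t\in[0,1)$,
$$z_\ell(\varphi)>t\ \Longrightarrow\ \varphi\in\mathsf{Bel}_t(\ell)\ \Longrightarrow\ z_\ell(\varphi)\ge t.\tag{3}$$
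If $\ell$ takes only finitely many values, then $[\ell>t]=[\ell>0]$ for all small $t>0$. In that case,
$$z_\ell(\varphi)>0\quad\text{iff}\quad\varphi\in\mathsf{Bel}_0(\ell).\tag{4}$$

A small change in a comparison can alter the grounded status of arbitrarily many arguments. Margins, however, never amplify the change.

**Lemma 2.** *For all comparisons, $\|z_\ell-z_{\ell'}\|_\infty\le\|\ell-\ell'\|_\infty$.*

*Proof.* Put $\varepsilon=\|\ell-\ell'\|_\infty$. For $\varepsilon\le t<1$ we have $[\ell>t]\subseteq[\ell'>t-\varepsilon]$. Lemma 1(4) and symmetry give $|m_\ell(\varphi)-m_{\ell'}(\varphi)|\le\varepsilon$ for every $\varphi$. This proves the bound unless $z_\ell(\varphi)$ and $z_{\ell'}(\varphi)$ have strictly opposite signs.

Suppose, then, that $a=m_\ell(\varphi)>0$ and $b=m_{\ell'}(\neg\varphi)>0$. We must show $a+b\le\varepsilon$. The comparison $\ell''=(b\ell+a\ell')/(a+b)$ has distance $a\varepsilon/(a+b)$ from $\ell$ and distance $b\varepsilon/(a+b)$ from $\ell'$. If $\varepsilon<a+b$, the bound just proved makes both $m_{\ell''}(\varphi)$ and $m_{\ell''}(\neg\varphi)$ positive, which is impossible. ∎

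For finite agents, the signed margin is the only continuous grading of the grounded verdict that is independent of the units in which advantages are measured.

**Proposition 1.** *For a finite agent, $\ell\mapsto z_\ell$ is the unique assignment of functions $y_\ell:\mathsf F\to[-1,1]$ to comparisons such that:*

1. *$y_\ell(\neg\varphi)=-y_\ell(\varphi)$, and $y_\ell(\varphi)>0$ iff $\varphi\in\mathsf{Bel}_0(\ell)$;*
2. *$y_\ell(\varphi)$ is continuous in $\ell$;*
3. *$y_{h\circ\ell}=h\circ y_\ell$ for every odd increasing bijection $h$ of $[-1,1]$.*

*Proof.* The signed margin satisfies these conditions by (4), Lemma 2, and the identity $[h\circ\ell>h(t)]=[\ell>t]$.

Let $y$ satisfy them, fix $t\in[0,1)$, and put $h_t(x)=\operatorname{sgn}(x)\max(0,|x|-t)/(1-t)$. This function is the uniform limit, as $\varepsilon\downarrow0$, of the odd increasing bijections $(1-\varepsilon)h_t+\varepsilon\,\mathrm{id}$. By continuity, item 3 also holds for $h_t$. Hence $y_\ell(\varphi)>t$ iff $y_{h_t\circ\ell}(\varphi)>0$, and this holds iff $\varphi\in\mathsf{Bel}_0(h_t\circ\ell)=\mathsf{Bel}_t(\ell)$. So $\max(0,y_\ell(\varphi))=m_\ell(\varphi)$. Applying this also to $\neg\varphi$ gives $y=z$. ∎

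A state $c$ induces the comparison
$$\ell_c(\alpha,\beta)=\begin{cases}1&\text{if $\alpha$ is certain and $\beta$ is not},\\-1&\text{if $\beta$ is certain and $\alpha$ is not},\\\frac12\big(s_c(\alpha)-s_c(\beta)\big)&\text{otherwise.}\end{cases}$$
Note that $[\ell_c>0]$ is exactly $\succ_c$, and that certain arguments are undefeated under $[\ell_c>t]$ for every $t\in[0,1)$.

Fix $\lambda\in(0,1)$, the highest degree that the agent grants to an uncertain conclusion. One round of **revision** applies P1 and then P2, producing the state
$$\Phi(c)(\varphi)=\begin{cases}c_0(\varphi)&\text{if }c_0(\varphi)\ne0,\\\lambda\,z_{\ell_c}(\varphi)&\text{otherwise.}\end{cases}$$
A **regress** is an infinite sequence of states $c^{(0)},c^{(1)},\dots$ in which each state is justified by the next: $c^{(n)}=\Phi(c^{(n+1)})$.

**Theorem 2.** *Fix an agent and $\lambda\in(0,1)$.*

1. *$\Phi$ has a unique fixed point $c^\lambda$, and $\|\Phi^n(c)-c^\lambda\|_\infty\le2\lambda^n$ for every state $c$.*
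2. *The only regress is the constant sequence $c^\lambda,c^\lambda,\dots$*
3. *If the agent is finitely based, then $c^\lambda$ is an equilibrium, and its beliefs include the foundationalist beliefs $\mathsf{Bel}(\succ_{c_0})$.*

*Proof.* The states form a non-empty complete metric space of diameter at most $2$. Since $|s_c(\alpha)-s_{c'}(\alpha)|\le\|c-c'\|_\infty$, we have $\|\ell_c-\ell_{c'}\|_\infty\le\|c-c'\|_\infty$. By Lemma 2, $\Phi$ is a contraction with factor $\lambda$, and item 1 follows from Banach's fixed point theorem.

In a regress, $c^{(k)}=\Phi^n(c^{(k+n)})$ for every $n$. So $c^{(k)}=c^\lambda$, which proves item 2.

For item 3, put $c=c^\lambda$. There are finitely many premisses, so $\ell_c$ takes finitely many values. If $c_0(\varphi)=0$, then (4) shows that $c(\varphi)>0$ iff $\varphi\in\mathsf{Bel}(\succ_c)$. If $\varphi\in K$, both conditions hold. If $\neg\varphi\in K$, both fail, by Lemma 1(3). So $c$ is an equilibrium. Finally, $c_0$ is obtained from $c$ by sending all of $(-1,1)$ to $0$. The stated inclusion follows from (1) and Lemma 1(4). ∎

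**Interpretation.** There are three traditional responses to a regress of justification. One may build upwards from the basic beliefs, ask for a state that supports itself, or allow the justifications to go on for ever. For this revision rule, they correspond to $\lim_n\Phi^n(c_0)$, to a fixed point of $\Phi$, and to the first term of a regress. Theorem 2 says that all three give the same state, whatever cycles the arguments contain.

Neither hypothesis can simply be dropped. If the only arguments are $\langle p\rangle$ and $\langle\neg p\rangle$, neither of them certain, then $z_{\ell_c}(p)=c(p)$. With $\lambda=1$, every value of $c(p)$ would be fixed. With $\lambda<1$, this self-support vanishes and $c^\lambda(p)=0$.

As for finite bases, suppose that $c=c^\lambda$ were an equilibrium of $M_{\omega+1}$. The proof of Theorem 1 would give $c(p_n)>c(p_\omega)>0$ for all $n<\omega$. Applying (3), and (2) for the preferences $[\ell_c>t]$, we would also get
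$$c(p_{n+1})\le z_{\ell_c}(p_{n+1})\le\tfrac12\big(c(p_n)-c(p_{n+1})\big).$$
Thus $c(p_n)\to0$, a contradiction.

We end with a variant of the example about Harry in [4]. The agent has a basic belief $\mathsf{doc}$, that a document records Harry's birth in Bermuda. She entertains both answers to whether he was born there ($\mathsf{be}$) and to whether his parents are aliens ($\mathsf a$). Her arguments are $\langle\mathsf{doc}\rangle$, $\langle\mathsf{be}\rangle$, $\langle\neg\mathsf{be}\rangle$, $\langle\mathsf a\rangle$, $\langle\neg\mathsf a\rangle$ and
$$\langle\langle\mathsf{doc}\rangle\Rightarrow\mathsf{be}\rangle,\qquad\langle\langle\mathsf{be}\rangle\Rightarrow\mathsf{br}\rangle,\qquad\langle\langle\mathsf a\rangle\Rightarrow\neg\mathsf{br}\rangle,$$
where $\mathsf{br}$ says that he is British. Only $\langle\mathsf{doc}\rangle$ is certain.

The foundationalist believes $\mathsf{be}$ but not $\mathsf{br}$, since the last two arguments tie in $c_0$. The fixed point $c=c^\lambda$ satisfies
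$$c(\mathsf a)=0,\qquad c(\mathsf{be})=\lambda\,\frac{1+c(\mathsf{be})}2,\qquad c(\mathsf{br})=\lambda\,\frac{c(\mathsf{be})}2.$$
For $\lambda=2/3$ this gives $c(\mathsf{be})=1/2$ and $c(\mathsf{br})=1/6$. The inferred belief breaks the tie, as P1 requires.

## 5 Rationality and complexity

We first check that the feedback between belief and preference preserves the rationality postulates of Caminada and Amgoud [5]. Subargument closure and direct consistency always hold, by Lemma 1. The other two require the agent to be aware of enough deductions.

Let $S$ be a set of classically valid rules, closed under replacing formulas by equivalent ones. Suppose also that $S$ is closed under **transposition**: whenever it contains $((\varphi_1,\dots,\varphi_n),\varphi)$, it contains each rule obtained by replacing one $\varphi_i$ by $\neg\varphi$ and the conclusion by $\neg\varphi_i$.

The agent is **$S$-closed** if $\langle\alpha_1,\dots,\alpha_n\twoheadrightarrow\varphi\rangle\in A$ whenever all $\alpha_i\in A$ and the rule of the last step is in $S$. She is **saturated** if $\langle\top\rangle\in A$ and she is $S$-closed for the set of all valid rules. Saturating a finite agent introduces no premiss other than $\top$, so the result is finitely based.

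**Lemma 3.** *Suppose that the agent is $S$-closed. Let $\succ$ be either $\succ_c$, for a state on any scale, or $[\ell_c>t]$, for a real state and $t\in[0,1)$. Then $\mathsf{Bel}(\succ)$ is closed under $S$.*

*Proof.* We adapt the transposition argument of [6]. Let $\alpha_1,\dots,\alpha_n\in G=G(\succ)$, and let $\alpha=\langle\alpha_1,\dots,\alpha_n\twoheadrightarrow\varphi\rangle$ have its last rule in $S$. We prove $\alpha\in G$ by induction on the tuple of ranks of the $\alpha_i$, ordered lexicographically.

Let $\beta$ defeat $\alpha$. We must show that $G$ defeats $\beta$. This is immediate if $\beta$ defeats some $\alpha_j$. So assume that $\beta$ rebuts $\alpha$ and $\alpha\not\succ\beta$.

Since $\alpha$ has a defeater, it is not certain. Choose $\alpha_i$ of least strength among those $\alpha_j$ that are not certain. Then $s_c(\alpha_i)=s_c(\alpha)$. By transposition, $A$ contains
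$$\beta^*=\langle\alpha_1,\dots,\alpha_{i-1},\beta,\alpha_{i+1},\dots,\alpha_n\twoheadrightarrow\neg\mathsf{Conc}(\alpha_i)\rangle.$$
Suppose that $\alpha_i\succ\beta^*$. Then $s_c(\beta^*)<s_c(\alpha_i)=s_c(\alpha)$, which forces $s_c(\beta^*)=s_c(\beta)<1$. The pairs $(\alpha_i,\beta^*)$ and $(\alpha,\beta)$ then have the same strengths and contain no certain argument. Hence $\alpha\succ\beta$, contrary to assumption. So $\beta^*$ defeats $\alpha_i$.

It follows that some $\gamma\in G$ of smaller rank than $\alpha_i$ defeats $\beta^*$. By Lemma 1(3), $\gamma$ attacks no $\alpha_j$. Therefore $\gamma$ either attacks $\beta$ or rebuts $\beta^*$. In the latter case $\mathsf{Conc}(\gamma)\equiv\mathsf{Conc}(\alpha_i)$. By induction, replacing $\alpha_i$ by $\gamma$ in $\alpha$ then gives a member of $G$, and this member rebuts $\beta$. In both cases $G$ attacks $\beta$, and Lemma 1(2) completes the proof. ∎

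**Theorem 3.**

1. *For an $S$-closed agent, the beliefs of every equilibrium are closed under $S$ and contain no pair $\varphi,\neg\varphi$. For a saturated agent, they form a consistent classical theory.*
2. *For a saturated agent, let $c$ be the layered equilibrium or $c^\lambda$, and put $c^+=\max(c,0)$. Then $c^+(\top)=1$, $c^+(\bot)=0$, and*
$$c^+(\varphi\wedge\psi)=\min\big(c^+(\varphi),c^+(\psi)\big).$$

*Proof.* Item 1 follows from Lemmas 1(3) and 3.

For item 2, saturation makes $K$ a classical theory, which gives the values at $\top$ and $\bot$. In the layered equilibrium, $\{\varphi:c(\varphi)\ge d_\eta\}=K_\eta$ for $\eta\le\theta$. Each $K_\eta$ is a theory, by Lemma 3 and because unions of chains of theories are theories. The identity follows.

For $c=c^\lambda$, the sets $\mathsf{Bel}_t(\ell_c)$ are nested theories by Lemma 3. Hence $m=m_{\ell_c}$ satisfies $m(\varphi\wedge\psi)=\min(m(\varphi),m(\psi))$. Now $c^+=m=1$ on $K$, while $c^+=\lambda m$ outside $K$. Since $\varphi\wedge\psi\in K$ iff $\varphi,\psi\in K$, the identity holds for $c^+$ too. ∎

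Item 2 says that $c^+$ is a necessity measure, the graded counterpart of an epistemic entrenchment ordering [8]. Burrieza and Yuste-Ginel proposed using a plausibility structure to supply finer preferences between arguments. For a saturated agent, an ordering of this kind is produced by the argumentation itself.

We finally determine the cost of finding out what is believed in $c^\lambda$. An instance of the **belief problem** consists of a finite agent, a dyadic rational $\lambda\in(0,1)$ written in binary, and the conclusion $\varphi$ of one of her arguments. The question is whether $c^\lambda(\varphi)>0$. To separate this question from propositional theorem proving, the agent is given by $A$ together with correct tables recording certainty, undercutting, and which conclusions are equivalent or contradictory.

A **simple stochastic game** [7] is a finite directed graph with two sinks, of payoffs $1$ and $-1$. Every other vertex has two successors, possibly equal, and is labelled $\max$, $\min$ or $\operatorname{avg}$. The next vertex is accordingly chosen by a maximising player, a minimising player or a fair coin. The game is *stopping* if, from every vertex and under every pair of positional strategies, a sink is reached with probability $1$.

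We use the following results of Condon [7], rescaled to these payoffs. The values of a stopping game are the unique solution of the **local equations**: each sink has its payoff, and each other vertex has the maximum, minimum or average of the values of its successors. The **value problem** asks whether a given vertex has positive value. It is in $\mathsf{NP}\cap\mathsf{coNP}$, and it is polynomial-time equivalent to its restriction to stopping games.

**Theorem 4.** *The belief problem and the value problem for simple stochastic games are polynomial-time many-one reducible to each other. The reduction from games needs only agents without undercuts, whose premisses and conclusions are literals and whose arguments have at most one step. Moreover, the belief problem can be solved in time polynomial in the size of the instance and $1/(1-\lambda)$.*

The proof is in the Appendix. It also gives the degrees a dialectical meaning. The number $c^\lambda(\varphi)$ is the value of a debate about $\varphi$ in which, whenever two arguments have to be compared, a fair coin decides whose premisses are examined next.

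## 6 Concluding remarks

**Closely related work.** The models, the two principles and the comparison of arguments by attitudes towards their premisses come from [3, 4]. Those papers avoid the regress and do not study its solutions. Prakken and Sartor [15] let accepted conclusions determine priorities, using explicit priority statements. In our setting, every belief bears on the arguments that use it as a premiss, so a new belief can destroy a preference as well as create one. The auxiliary scale in Theorem 1 resembles the infinite-valued scale of Rondogiannis and Wadge [18] for negation in logic programs.

The idea that a weaker counterargument should diminish a justification is Pollock's [13]. Wei and Prakken [20] adapt his semantics with variable degrees to ASPIC$^+$. Contraction arguments are standard for gradual semantics [14]. Gradual evaluations of premisses have been developed for acyclic statement graphs [16] and for assumption-based argumentation [17]. The framework in [21] evaluates premisses and arguments jointly, and proves convergence under a condition on the Lipschitz constants of its aggregation functions.

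What distinguishes our problem is that the numerical degrees must agree exactly with Dung's grounded extension for the preferences they induce. This requirement is the source of the scale characterisation. To our knowledge, that characterisation, the convergence of revision to such an equilibrium, and the equivalence with stochastic games are new.

**Future work.** Our proofs use symmetric rebuttal and closure under subarguments, and we have not treated restricted rebuttal. Theorem 3 covers the four postulates of [5], but does not establish non-interference. It also remains to understand how the beliefs of $c^\lambda$ vary with $\lambda$, and to axiomatise how they change under the informational actions of [4].

## Appendix (Proof of Theorem 4)

We first record two standard estimates for games. We then give the two reductions and the algorithm.

**Lemma 4.** *Let $v$ be the value vector of a stopping game with $n$ non-sink vertices.*

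1. *Every non-zero entry of $v$ has absolute value at least $4^{-n}$.*
2. *If $x$ agrees with $v$ at the sinks and satisfies each local equation with error at most $\varepsilon$, then $\|x-v\|_\infty\le n2^n\varepsilon$.*

*Proof.* For a pair of positional strategies, let $Q$ be the transition matrix on the non-sink vertices. From any vertex, a sink is reached within $n$ steps with probability at least $2^{-n}$. So $(I-Q)^{-1}=\sum_kQ^k$ is non-negative, with row sums at most $n2^n$.

For item 1, choose strategies attaining the maxima and minima in the equations for $v$. On the non-sink vertices, $2(I-Q)v$ is then an integer vector. The integer matrix $2(I-Q)$ has rows of $1$-norm at most $4$, so its determinant has absolute value at most $4^n$. Apply Cramer's rule.

For item 2, let the maximiser choose a successor with greatest $x$-value, and the minimiser one with least $v$-value. Then $x-v\le Q(x-v)+\varepsilon\mathbf 1$ on the non-sink vertices, so $x-v\le n2^n\varepsilon\mathbf 1$. Exchanging $x$ and $v$ in the choice of strategies gives the other inequality. ∎

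**From games to agents.** Start with a stopping game with $n$ non-sink vertices and a distinguished vertex of value $w$. Using averages of the sinks, add a vertex of value $0$, and then, by repeated halving, one of value $-2^{-2n-1}$. Let the new distinguished vertex be the average of this last vertex and the old one. By Lemma 4(1), its value is non-zero, and is positive iff $w>0$. Remove any self-loop by inserting a $\max$ vertex with two equal successors. The resulting game is stopping. Let it have $N$ non-sink vertices.

Take an atom $p_i$ for each vertex $i$. Let $\mathcal B$ consist of the valuations making the atom of the positive sink true and that of the negative sink false. The agent is aware of all $\langle p_i\rangle$ and $\langle\neg p_i\rangle$. For each non-sink $i$ with successors $j,k$, she also has the one-step arguments below, with atomic arguments as their immediate subarguments. She accepts their rules, and no rule is named.

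| Label of $i$ | Arguments for $p_i$ | Arguments for $\neg p_i$ |
|---|---|---|
| $\max$ | $p_j\Rightarrow p_i$ and $p_k\Rightarrow p_i$ | $\neg p_j,\neg p_k\Rightarrow\neg p_i$ |
| $\min$ | $p_j,p_k\Rightarrow p_i$ | $\neg p_j\Rightarrow\neg p_i$ and $\neg p_k\Rightarrow\neg p_i$ |
| $\operatorname{avg}$ | $p_j\Rightarrow p_i$ and $p_k\Rightarrow p_i$ | $\neg p_j\Rightarrow\neg p_i$ and $\neg p_k\Rightarrow\neg p_i$ |

Put $c=c^\lambda$, $x_i=c(p_i)$ and $G_t=G([\ell_c>t])$. At the sinks, $x_i$ equals the payoff. For any literal $q$ and $t\in[0,1)$ we have two facts.

- **(a)** If $c(q)>t$, then $\langle q\rangle\in G_t$. Indeed, either $\langle q\rangle$ is certain, or $z_{\ell_c}(q)=c(q)/\lambda>t$. In the latter case, (3) gives a member of $G_t$ concluding $q$. It rebuts every attacker of $\langle q\rangle$, so Lemma 1(2) applies.
- **(b)** If a member of $G_t$ concludes $q$, then $c(q)\ge\lambda t$. Indeed, $\neg q\notin K$ by Lemma 1(3). So either $c(q)=1$, or $c(q)=\lambda z_{\ell_c}(q)\ge\lambda t$ by (3).

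Fix a non-sink $i$. Let $P$ and $P'$ be the greatest strengths of arguments for $p_i$ and for $\neg p_i$, atomic arguments included. None of these arguments is certain. Put $g=(P-P')/2$. We claim that
$$|x_i-g|\le1-\lambda.\tag{5}$$

First suppose that $g>0$, and let $0\le t<g$. Let $\alpha$ be a strongest argument for $p_i$. Since $P+P'\ge x_i-x_i=0$, we have $s_c(\alpha)=P\ge g>t$. By (a), the atomic subarguments of $\alpha$ are in $G_t$. Every argument $\beta$ rebutting $\alpha$ has $\ell_c(\alpha,\beta)\ge g>t$, so $\alpha$ can be defeated only on a proper subargument. Hence $\alpha\in G_t$, and (b) gives $x_i\ge\lambda t$. Letting $t$ tend to $g$, we obtain $x_i\ge\lambda g$.

Next suppose that $x_i>0$, and let $0\le t<x_i/\lambda=z_{\ell_c}(p_i)$. By (3), $G_t$ contains an argument for $p_i$. Choose one, $\alpha$, of least rank, and let $\beta$ be a strongest argument for $\neg p_i$. If $\ell_c(\alpha,\beta)>t$, then $g>t\ge\lambda t$.

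Otherwise $\beta$ defeats $\alpha$, so $\beta$ is defeated by a member of $G_t$ of smaller rank than $\alpha$. That member cannot conclude $p_i$, so it contradicts a premiss of $\beta$. By (b), $P'\le-\lambda t$. By Lemma 1(1) and (b), $P\ge s_c(\alpha)\ge\lambda t$. Thus $g\ge\lambda t$ in this case too. Letting $t$ tend to $x_i/\lambda$, we obtain $g\ge x_i$.

The same two arguments apply to $\neg p_i$, with $-g$ and $-x_i$ in place of $g$ and $x_i$. Together they show that $x_i$ lies between $\lambda g$ and $g$, which proves (5).

Now let $U$ and $-V$ be the greatest strengths of the *tabulated* arguments for $p_i$ and for $\neg p_i$. At a $\max$ vertex, $U=V=\max(x_j,x_k)$. At a $\min$ vertex, $U=V=\min(x_j,x_k)$. At an $\operatorname{avg}$ vertex, $U=\max(x_j,x_k)$ and $V=\min(x_j,x_k)$. In every case $V\le U$, and $(U+V)/2$ is the right-hand side of the local equation at $i$.

Including the atomic arguments gives $g=\frac12(\max(U,x_i)+\min(V,x_i))$. The continuous, piecewise linear function
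$$y\mapsto y-\tfrac12\big(\max(U,y)+\min(V,y)\big)$$
has all slopes at least $1/2$ and vanishes at $(U+V)/2$. So (5) gives $|x_i-(U+V)/2|\le2(1-\lambda)$.

Choose $\lambda=1-2^{-4N-1}$. By Lemma 4(2), $x$ differs from the value vector by at most $N2^{-3N}<4^{-N}$. By Lemma 4(1), the two have the same sign at the distinguished vertex. This completes the first reduction.

**From agents to games.** We express $\Phi$ by a polynomial-size circuit of maxima, minima and averages. The difficulty is the subtraction in the definition of $z_\ell$. To remove it, we extend grounded acceptance to relations that need not be asymmetric.

Say that $\beta$ *hits* $\alpha$ if it rebuts or undercuts $\alpha$. For any $R\subseteq A\times A$, let $T_R(X)$ be the set of arguments $\alpha$ with the following property: whenever $\beta$ hits some $\alpha'\in\mathsf{sub}(\alpha)$, either

- a member of $X$ attacks $\beta$, or
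- $\beta$ does not undercut $\alpha'$, and $(\alpha',\beta)\in R$.

The operator $T_R$ is monotone. Let $H(R)=T_R^{|A|}(\emptyset)$ be its least fixed point.

**Lemma 5.** *For a finite agent:*

1. *If $R$ is a preference, then $H(R)=G(R)$.*
2. *Suppose there are no $\alpha,\beta$ with $(\alpha,\beta)\in R$ and $(\beta,\alpha)\in R'$. Then no member of $H(R)$ hits, or is hit by, a member of $H(R')$.*

*Proof.* For item 1, $T_R(X)$ consists of the arguments all of whose defeaters are attacked by $X$. Hence $\Gamma(X)\subseteq T_R(X)$, which gives $G(R)\subseteq H(R)$. By Lemma 1(2), $T_R(G(R))=G(R)$, which gives the reverse inclusion.

For item 2, each set $T_R^k(\emptyset)$ is closed under subarguments, and likewise for $R'$. Choose a counterexample $\alpha\in H(R)$, $\beta\in H(R')$ minimising the sum of the stages at which they enter these sets. By the hypothesis and the symmetry of rebuttal, after possibly exchanging the two sides, either $\beta$ undercuts $\alpha$, or $\beta$ rebuts $\alpha$ and $(\alpha,\beta)\notin R$. So some $\gamma$ that enters $H(R)$ before $\alpha$ hits a subargument $\beta'$ of $\beta$. Then $\gamma,\beta'$ is a smaller counterexample. ∎

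Given a comparison $\ell$, put $f^0_\alpha=-1$ and
$$f^{k+1}_\alpha=\min_{\substack{\alpha'\in\mathsf{sub}(\alpha)\\ \beta\text{ hits }\alpha'}}\ \max\Big(\{f^k_\gamma:\gamma\text{ attacks }\beta\}\cup\{\ell(\alpha',\beta):\beta\text{ does not undercut }\alpha'\}\Big),$$
where $\min\emptyset=1$ and $\max\emptyset=-1$. For $t\in(-1,1)$, induction on $k$ shows that $f^k_\alpha>t$ iff $\alpha\in T^k_{[\ell>t]}(\emptyset)$. Put
$$f(\varphi)=\max\{f^{|A|}_\alpha:\mathsf{Conc}(\alpha)\equiv\varphi\}.$$
Lemma 5(1) gives $m_\ell(\varphi)=\max(0,f(\varphi))$.

Moreover, $f(\varphi)\le-f(\neg\varphi)$. Otherwise, choose $t$ strictly between these two numbers. Then $H([\ell>t])$ contains an argument for $\varphi$ and $H([\ell>-t])$ contains one for $\neg\varphi$, up to equivalence. These arguments rebut each other, contrary to Lemma 5(2). Consequently,
$$z_\ell(\varphi)=\max\big(f(\varphi),\ \min(0,-f(\neg\varphi))\big).\tag{6}$$
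Since $-\ell(\alpha,\beta)=\ell(\beta,\alpha)$, the function $-f$ is computed by the dual of the circuit for $f$. So (6) is a polynomial-size circuit of maxima and minima in the entries of $\ell$ and the constants $-1,0,1$.

Take one input variable for each equivalence class of a conclusion or of the negation of a conclusion. This covers all premisses, since $A$ is closed under subarguments. Each $\ell_c(\alpha,\beta)$ is either a constant or the average of
$$\min_{\psi\in\mathsf{Prem}(\alpha)}c(\psi)\qquad\text{and}\qquad\max_{\psi\in\mathsf{Prem}(\beta)}c(\neg\psi).$$
The constant $0$ is the average of $1$ and $-1$. If $\lambda=0.b_1\dots b_r$ in binary, then $\lambda z=y_1$, where $y_{r+1}=0$ and $y_j=\frac12(b_jz+y_{j+1})$. We therefore have a polynomial-size acyclic circuit of binary $\max$, $\min$ and $\operatorname{avg}$ gates that computes $\Phi(c)$ from $c$ on these coordinates. Each output is either a constant $\pm1$ or the gate $y_1$ of a multiplication chain.

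Identify each input with the corresponding output, direct edges from gates to their operands, and regard $\pm1$ as sinks. This gives a simple stochastic game. A play that avoids the sinks must visit outputs infinitely often. After each such visit it reaches the constant $0$, and then a sink, with probability at least $2^{-r}$, whatever the players do. So the game is stopping.

The gate values at $c^\lambda$ satisfy the local equations. By uniqueness, the output vertex for $\varphi$ has value $c^\lambda(\varphi)$. This completes the second reduction.

**The algorithm.** Let the game just constructed have $n$ non-sink vertices. By Lemma 4(1), $c^\lambda(\varphi)$ is either at most $0$ or at least $4^{-n}$. By Theorem 2, $O(n/(1-\lambda))$ iterations of $\Phi$ from $c_0$ approximate it with error less than $4^{-n}/2$. Comparing the result with $4^{-n}/2$ therefore decides the instance. Each iteration evaluates a polynomial-size circuit and adds at most $r+1$ binary digits to each coordinate. The running time is thus polynomial in the size of the instance and $1/(1-\lambda)$. ∎
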